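# The Nonsymmetric CP-Rank Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The nonsymmetric cp-rank of an $n\times n$ matrix is the cp-rank of its projection onto the completely positive cone. Bomze and Dür obtain it from a conic quadratic problem whose factor variable has $\binom{n+1}2-4$ rows. We determine asymptotically how many rows are needed when independent standard Gaussian noise is added to the entries. Over all noiseless matrices whose projection has norm at most $\rho$, the supremum of the expected nonsymmetric cp-rank is
$$(1+o(1))\min\big\{n^2/2,\ n^{3/2}\ln n+\rho\,n^{3/4}\sqrt{\ln n}\big\},$$
uniformly in $\rho\ge0$. The upper bound also holds with high probability. In particular, $O(n^{5/2}\ln n)$ variables instead of order $n^3$ suffice on all but an exponentially small part of the unit sphere. For pure noise, we prove that the nonsymmetric cp-rank exceeds $n^{17/14}/\ln n$ with probability tending to one; its exact order in that case remains open.

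**Keywords** Conic optimization · Completely positive matrices · Nonsymmetric cp-rank · Smoothed analysis

**Mathematics Subject Classification** 15B48 · 60B20 · 90C22

## 1 Introduction

The cp-rank of a completely positive matrix $Y$ is the least number of rows of a nonnegative matrix $F$ with $F^\top F=Y$. For order $n\ge5$ it is at most $\binom{n+1}2-4$, see [13]. Bomze, Schachinger and Ullrich [4, 5] showed that this bound is asymptotically tight, and Lavi [9] recently constructed matrices of cp-rank at least $n(n-3)/2-1$.

Bomze and Dür [3] extended the cp-rank to arbitrary square matrices $X$. Their parameter $\overline{\mathrm{cpr}}(X)$ is the value of $r$ at which the distance $\delta_r(X)$ from $X$ to the matrices of cp-rank at most $r$ stops decreasing. They proved in [3, Theorem 3.6] that, for $p=\binom{n+1}2-4$,
$$
\begin{aligned}
\overline{\mathrm{cpr}}(X)=p-\max\big\{\mathbf e^\top\mathbf u:\ &\mathbf u^\top F\mathbf e=0,\ F^\top F=C+\bar X,\ \langle C,C+\bar X\rangle=0,\\
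&\mathbf u\in[0,1]^p,\ F\in\mathbb R_+^{p\times n},\ C\in\mathcal{COP}_n\big\}.
\end{aligned}\tag{1}
$$
This problem has order $n^3$ variables. By the results above, no smaller order of $p$ works for every $X$.

In this note, we study $p$ in the spirit of smoothed analysis [14]. We show that (1) holds with high probability for a much smaller, explicit $p$, provided that $X$ contains enough Gaussian noise (Theorem 3.1 and Corollary 3.2). For instance, noise of any fixed relative size brings $p$ down to $O(n^{7/4}\sqrt{\ln n})$.

Next, we prove that our bound, capped at $\binom{n+1}2$, is asymptotically attained, including its constant, at every noise level (Theorem 4.4). Here the noiseless matrix is chosen adversarially, subject only to a bound on the norm of its projection.

Finally, we consider pure noise and prove a polynomially superlinear lower bound (Theorem 5.4). It implies that exact stabilization and the elbow criterion, both suggested in [3], typically lead to very different parameters.

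Our starting point is the link between faces and the divergence of a projection, see [2, 10, 11]. We also use copositive matrices with finitely many zeros, following [4, 5]. A different probabilistic question, on relative volumes of matrix cones, is treated in [8]. We know of no earlier bounds on the nonsymmetric cp-rank of noisy matrices beyond the worst-case ones.

**Notation** We write $\mathcal S_n$ for the space of symmetric matrices with the Frobenius product, and $\mathcal{CP}_n$, $\mathcal{COP}_n$ for the completely positive and copositive cones. Further, $\mathbf e$ is an all-ones vector, $\bar X:=\frac12(X+X^\top)$, and $X_J$ is the principal submatrix on an index set $J$. The projection onto a closed convex cone $\mathcal K\subseteq\mathcal S_n$ is $\Pi_{\mathcal K}$, and $\Pi:=\Pi_{\mathcal{CP}_n}$. We put $\mathrm{cpr}(O):=0$ and use
$$\overline{\mathrm{cpr}}(X)=\mathrm{cpr}(\Pi X)=\mathrm{cpr}(\Pi\bar X),$$
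see [3, Theorems 2.6 and 3.1]. Throughout, $n\geq2$ and
$$N:=\tbinom{n+1}2,\qquad L:=\ln n,\qquad w:=n^{3/4}\sqrt L.$$
The matrix $Z\in\mathbb R^{n\times n}$ has independent standard normal entries, so $G:=\bar Z$ is a standard Gaussian vector in $\mathcal S_n$. Asymptotic notation refers to $n\to\infty$, and "with high probability" means with probability tending to one.

## 2 Projection Results

For $B\in\mathcal S_n$, the matrix $Y=\Pi_{\mathcal K}B$ is characterized by
$$Y\in\mathcal K,\qquad Y-B\in\mathcal K^*,\qquad\langle Y-B,Y\rangle=0.\tag{2}$$
Moreover,
$$\|\Pi_{\mathcal K}B\|=\max\{\langle B,Y\rangle:Y\in\mathcal K,\ \|Y\|\le1\}.\tag{3}$$
The maps $\Pi_{\mathcal K}$ and $\mathrm{id}-\Pi_{\mathcal K}$ are 1-Lipschitz. Since $\Pi_{\mathcal K}$ is the gradient of a convex function, its derivative exists almost everywhere and is self-adjoint with spectrum in $[0,1]$.

We use Gaussian integration by parts and the Gaussian Poincaré inequality. We also use the concentration bound $\mathbb P(f(G)\ge\mathbb Ef(G)+v)\le\exp(-v^2/2)$ for 1-Lipschitz $f$ and $v\geq 0$, see [6].

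Part (b) of the next lemma is a shifted relative of the conic Steiner formula [10]. For the polyhedral case of part (a), compare [11].

**Lemma 2.1** *Let $B\in\mathcal S_n$ and $Y:=\Pi_{\mathcal K}(B+G)$. Let $D$ be the derivative of $\Pi_{\mathcal K}$ at $B+G$, and let $\mathcal F(Y)$ be the smallest face of $\mathcal K$ containing $Y$. Then $\mathbb E\operatorname{tr}D=\mathbb E\langle G,Y\rangle$, and:*

*(a) almost surely $\dim\mathcal F(Y)\le\operatorname{tr}D$, with equality if $\mathcal K$ is polyhedral;*

*(b) for every $t>-1$,*
$$\mathbb E\Big[(1+t)^{\operatorname{tr}D}\exp\big(-t\langle G,Y\rangle-\tfrac{t^2}2\|Y\|^2\big)\Big]\le1.$$

*Proof* The first identity is integration by parts.

(a) The matrix $Y$ lies in the relative interior of $\mathcal F(Y)$, so $Y-B-G$ is orthogonal to this face by (2). For small $H\in\operatorname{span}\mathcal F(Y)$, (2) then gives $\Pi_{\mathcal K}(B+G+H)=Y+H$. Thus $D$ is the identity on $\operatorname{span}\mathcal F(Y)$, which proves the inequality.

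A polyhedral cone has finitely many faces $\mathcal F$. On the set where $\mathcal F(Y)=\mathcal F$, the map $\Pi_{\mathcal K}$ agrees with the orthogonal projection onto $\operatorname{span}\mathcal F$. Hence their derivatives agree almost everywhere on that set.

(b) The Lipschitz map $\Phi(G):=G+t\,\Pi_{\mathcal K}(B+G)$ is injective, because
$$\langle\Phi(G)-\Phi(G'),G-G'\rangle\ge\min\{1,1+t\}\|G-G'\|^2.$$
If $\varphi$ is the standard Gaussian density, the area formula gives $\int\varphi(\Phi(G))\det(\mathrm{id}+tD)\,dG\le1$. Now expand $\varphi(G+tY)$ and use $1+tx\ge(1+t)^x$ for $0\le x\le1$. □

For $Y\in\mathcal S_n$, consider the coordinates
$$y_1:=\frac{\mathbf e^\top Y\mathbf e}n,\qquad y_2:=\frac{\operatorname{tr}Y-y_1}{\sqrt{n-1}}$$
along two orthonormal matrices. They satisfy
$$y_1^2+y_2^2\le\|Y\|^2,\qquad(\operatorname{tr}Y)(\mathbf e^\top Y\mathbf e)=ny_1^2+n\sqrt{n-1}\,y_1y_2.\tag{4}$$

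**Lemma 2.2** *There is a random variable $R\ge0$ with $\mathbb ER^2\le4\sqrt n$ such that*
$$\langle G,Y\rangle\le\sqrt{2L(\operatorname{tr}Y)(\mathbf e^\top Y\mathbf e)}+R\sqrt n\,\|Y\|\quad\text{for all }Y\in\mathcal{CP}_n.\tag{5}$$
*Consequently, $(\mathbb E\|\Pi G\|^2)^{1/2}\le w+3n^{3/4}$.*

*Proof* Let $R_0$ be the maximum of $\mathbf x^\top G\mathbf x-\sqrt{2L}\,\mathbf e^\top\mathbf x$ over nonnegative unit vectors. The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. For unit vectors, $\|\mathbf{xx}^\top-\mathbf{yy}^\top\|^2\le2\|\mathbf x-\mathbf y\|^2$. So we may compare $\mathbf x^\top G\mathbf x$ with $\sqrt2\,\mathbf g^\top\mathbf x$, where $\mathbf g$ is standard Gaussian in $\mathbb R^n$. Since $\mathbb E(g_1-\sqrt L)_+^2\le\frac12\exp(-L/2)$, we get
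$$\mathbb ER_0\le\sqrt2\,\mathbb E\|(\mathbf g-\sqrt L\,\mathbf e)_+\|\le n^{1/4}.$$
As $R_0$ is 1-Lipschitz in $G$, its variance is at most one. Hence $R:=(R_0)_+$ satisfies $\mathbb ER^2\le(n^{1/4}+1)^2\le4\sqrt n$.

For $Y=\sum_j\mathbf f_j\mathbf f_j^\top$ with $\mathbf f_j\ge0$, we have
$$\langle G,Y\rangle\le\sqrt{2L}\sum_j\|\mathbf f_j\|\,\mathbf e^\top\mathbf f_j+R\operatorname{tr}Y,$$
and Cauchy–Schwarz gives (5). Finally, (3), (4) and (5) yield
$$\|\Pi G\|\le\sqrt{L(n^{3/2}+2n)}+R\sqrt n\le w+n^{3/4}+R\sqrt n.\qquad\square$$

## 3 A Smaller Conic Formulation

**Theorem 3.1** *Let $A\in\mathbb R^{n\times n}$, $\sigma>0$ and $X:=A+\sigma Z$. Suppose that $\|\Pi A\|\le\rho\sigma$, and put*
$$\hat w:=n^{3/4}\big(5+\sqrt{\ln n}\big),\qquad\hat p:=\hat w(\hat w+\rho).$$
*Then $\mathbb E\,\overline{\mathrm{cpr}}(X)\le\hat p$ and*
$$\mathbb P\big(\overline{\mathrm{cpr}}(X)>\hat p\big)\le2\exp(-n^{3/2}/2).$$

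*Proof* By scaling, assume $\sigma=1$. Let $Y:=\Pi(\bar A+G)$. All summands of a factorization of $Y$ lie in $\mathcal F(Y)$. So Carathéodory's theorem and Lemma 2.1(a) give $\mathrm{cpr}(Y)\le\operatorname{tr}D$. From (3) we obtain
$$\|Y\|\le\rho+\|\Pi G\|,\qquad\langle G,Y\rangle\le\|\Pi G\|\,\|Y\|.$$
The bound on the expectation now follows from $\mathbb E\operatorname{tr}D=\mathbb E\langle G,Y\rangle$ and Lemma 2.2.

Put $v:=n^{3/4}$, $y:=\rho+w+4v$ and $t:=v/y$. By Lemma 2.2 and concentration, $\|\Pi G\|\le w+4v$ outside an event of probability at most $\exp(-v^2/2)$. By Lemma 2.1(b) and Markov's inequality, outside another such event,
$$\ln(1+t)\operatorname{tr}D\le t\langle G,Y\rangle+\tfrac{t^2}2\|Y\|^2+\tfrac{v^2}2.$$
When both inequalities hold, the right-hand side is at most $v(w+4v)+v^2=v\hat w$. Since $\ln(1+t)\ge2t/(2+t)=v/(y+v/2)$, we conclude that $\operatorname{tr}D\le\hat w(y+v/2)\le\hat p$. □

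**Corollary 3.2** *For any $X$ and any positive integer $p$, the problem in (1) is feasible if and only if $p\ge\overline{\mathrm{cpr}}(X)$, and then (1) holds. In the setting of Theorem 3.1, formula (1) therefore holds for $p=\lfloor\hat p\rfloor$ with probability at least $1-2\exp(-n^{3/2}/2)$. In particular:*

*(a) one can take $p=(1+o(1))n^{3/2}\ln n$, and hence $O(n^{5/2}\ln n)$ variables, for all $X$ in the unit sphere of $\mathbb R^{n\times n}$ except a fraction of at most $2\exp(-n^{3/2}/2)$;*

*(b) for any $A\ne O$ and relative noise level $\varepsilon>0$, that is, $\sigma=\varepsilon\|A\|/n$, one can take, with the above probability,*
$$p=(1+o(1))\big(n^{3/2}\ln n+\varepsilon^{-1}n^{7/4}\sqrt{\ln n}\big).$$

*Proof* As in [3], the constraints on $F$ and $C$ say that $F^\top F=\Pi X$, by (2). Given $F$, the maximum of $\mathbf e^\top\mathbf u$ is the number of zero rows of $F$. This proves the first statement. For (a), take $A=O$ and use that $\overline{\mathrm{cpr}}$ is invariant under positive scaling. For (b), use $\|\Pi A\|\le\|A\|$. □

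Thus a choice of $p$ that is too small shows up as infeasibility and never as a wrong value. The gain is a large-order phenomenon: for $\rho=0$, we have $\hat p<N-4$ once $n\ge20\,000$.

## 4 Sharpness Results

A large value of $\operatorname{tr}D$ need not force a large cp-rank, since curvature also contributes to it. We avoid this difficulty by pushing the projection towards a polyhedral face. The use of a finite zero set in the next lemma goes back to [4, 5].

**Lemma 4.1** *Let $Q\in\mathcal{COP}_n$ have finitely many zeros in the standard simplex, let $\mathcal K:=\mathcal{CP}_n\cap Q^\perp$, and let $B\in\mathcal K$. Then $\Pi(B-\lambda Q)=B$ for all $\lambda\ge0$, and*
$$\liminf_{\lambda\to\infty}\mathbb E\,\overline{\mathrm{cpr}}(B-\lambda Q+Z)\ge\mathbb E\langle G,\Pi_{\mathcal K}(B+G)\rangle.$$

*Proof* The first claim follows from (2). Put $Y:=\Pi_{\mathcal K}(B+G)$ and $Y_\lambda:=\Pi(B+G-\lambda Q)$. Optimality of $Y_\lambda$ gives
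$$\|Y_\lambda-B-G\|^2+2\lambda\langle Q,Y_\lambda\rangle\le\|Y-B-G\|^2.$$
So $Y_\lambda$ is bounded, and each cluster point as $\lambda\to\infty$ lies in $\mathcal K$ and equals $Y$. The matrices of cp-rank at most $r$ form a closed set, whence $\liminf\mathrm{cpr}(Y_\lambda)\ge\mathrm{cpr}(Y)$.

The cone $\mathcal K$ is generated by the finitely many matrices $\mathbf{xx}^\top$ with $\mathbf x$ a zero of $Q$ in the simplex. Every factorization of $Y$ uses only these generators. On the event $\mathcal F(Y)=\mathcal F$, the matrix $Y$ is the orthogonal projection of $B+G$ onto $\operatorname{span}\mathcal F$. This projection almost surely avoids the finitely many subspaces spanned by fewer than $\dim\mathcal F$ generators. Hence $\mathrm{cpr}(Y)\ge\dim\mathcal F(Y)=\operatorname{tr}D$ almost surely, where $D$ is the derivative of $\Pi_{\mathcal K}$. Fatou's lemma and Lemma 2.1 finish the proof. □

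To bound the last expectation, it suffices to exhibit one suitable random element of $\mathcal K$.

**Lemma 4.2** *Let $\mathcal K\subseteq\mathcal S_n$ be a closed convex cone, and let $V\in\mathcal K$ be a bounded measurable function of $G$ such that, for some $\eta\ge0$,*
$$\|\mathbb EV\|=1,\qquad\omega:=\mathbb E\langle G,V\rangle>0,\qquad\mathbb E\|V-\mathbb EV\|^2\le(1+\eta)^2\omega^2/N.$$
*If $\rho\ge0$ and $M:=\omega^2+\rho\omega\le N$, then*
$$d:=\mathbb E\langle G,\Pi_{\mathcal K}(\rho\,\mathbb EV+G)\rangle\ge(1-\sqrt{2\varepsilon})M,\qquad\varepsilon:=\eta+(1+\eta)\omega/\sqrt N.$$

*Proof* Assume $d<M$. Let $Y$ be the projection in question, and put
$$H:=Y-\rho\,\mathbb EV,\qquad\mu:=\langle\mathbb EH,\mathbb EV\rangle,\qquad s:=\big(\mathbb E\|H-\mathbb EH\|^2/N\big)^{1/2}.$$
Cauchy–Schwarz gives $d=\mathbb E\langle G,H-\mathbb EH\rangle\le Ns$. By (2), $H-G$ belongs to $\mathcal K^*$ and is orthogonal to $Y$. Pairing it with $\mathbb EV$, $Y$ and $V$ in turn and taking expectations, we find
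$$\mu\ge0,\qquad d=\mathbb E\|H\|^2+\rho\mu\ge Ns^2+\mu^2+\rho\mu,\qquad\omega\le\mu+(1+\eta)s\omega.$$
In particular $s^2\le\theta:=M/N\le1$, so $s\omega^2\le M\omega/\sqrt N$. Using $\mu^2\ge2\omega\mu-\omega^2$, we obtain
$$d\ge Ns^2+M-(1+\eta)s(M+\omega^2)\ge Ns^2+(1-s-\varepsilon)M.$$

Put $g:=1-d/M\in(0,1]$ and $y:=1-s/\theta$. Then $y\le g$, and the last inequality reads $g\le\varepsilon+sy$. If $y\le0$, this gives $g^2\le\varepsilon$. If $y>0$, then $s\le1-y$, and so
$$\varepsilon\ge g-y+y^2\ge(g-y)^2+y^2\ge g^2/2.\qquad\square$$

**Proposition 4.3** *For all large $n$, there are $Q\in\mathcal{COP}_n$ with finitely many zeros in the simplex and $V\in\mathcal{CP}_n\cap Q^\perp$ satisfying the hypotheses on $V$ in Lemma 4.2, with $\omega=(1+o(1))w$ and $\eta=o(1)$.*

*Proof* **The face.** Put
$$k:=\lfloor n^{1/4}\rfloor,\quad m:=\Big\lfloor\frac{\sqrt n}L\Big\rfloor,\quad\ell:=\Big\lfloor\frac n{km+1}\Big\rfloor,\quad\alpha:=\frac1{\sqrt k},\quad\beta:=\frac{n^{1/4}}{k\ell}.$$
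Then $n':=k\ell m\sim n$ and $\beta/m\sim n^{-3/4}$. Divide $n'$ indices into $\ell$ groups, each consisting of $k$ blocks of size $m$. Choose $\ell$ further indices $s_1,\dots,s_\ell$, and call the remaining ones idle. For a group $g$ and a block $U$, let $c_{gU}:=\alpha$ if $U$ lies in $g$, and $c_{gU}:=\beta$ otherwise. For $\zeta>0$, define $Q$ by
$$\mathbf x^\top Q\mathbf x=\sum_U\Big(\sum_{i\in U}x_i-\frac1\zeta\sum_gc_{gU}x_{s_g}\Big)^2+\sum_U\sum_{\substack{i,j\in U\\i\ne j}}x_ix_j+\sum_{g\ne g'}x_{s_g}x_{s_{g'}}+\sum_{i\text{ idle}}x_i^2.$$
This matrix is copositive. Up to scaling, its zeros are precisely the following vectors: for some $g$, the entry at $s_g$ is $\zeta$, one entry in each block $U$ is $c_{gU}$, and all other entries vanish.

**The random element.** Independently of $G$, choose a group $g$ uniformly, and then one index uniformly from each of its blocks. Call the resulting $k$-element set $S$. In each block outside $g$, *pick* the index $j$ maximizing
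$$\xi_j^S:=\sqrt{2/k}\,\sum_{i\in S}G_{ij}.$$
Given $S$, these variables are independent standard normals, so the picks are independent and uniform in their blocks.

Let $\mathbf u$ be $\alpha$ times the indicator of $S$, and let $\mathbf v$ be $\beta$ times the indicator of the picks. Then $\mathbf x:=\mathbf u+\mathbf v+\zeta\mathbf e_{s_g}$ is a zero of $Q$, where $\mathbf e_{s_g}$ is a coordinate vector. Put $V_0:=\mathbb E_S[\mathbf{xx}^\top]$, averaging over $S$ only, and $V:=V_0/\|\mathbb EV_0\|$. It suffices to prove
$$\|\mathbb EV_0\|^2\sim\frac2n,\qquad\mathbb E\langle G,V_0\rangle\sim\sqrt{2L}\,n^{1/4},\qquad\mathbb E\|V_0-\mathbb EV_0\|^2\le(4+o(1))Ln^{-3/2}.\tag{6}$$
For fixed $n$, these quantities are continuous at $\zeta=0$. We may therefore compute them at $\zeta=0$ and afterwards take $\zeta>0$ small enough.

**The mean.** The matrix $\mathbb E\mathbf{uu}^\top$ has $n'$ diagonal entries equal to $1/n'$. Its off-diagonal part has squared norm at most $k/(n'm)=o(1/n)$.

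The entries of $\mathbb E\mathbf{vv}^\top$ joining different blocks equal $(1+o(1))\beta^2/m^2$ and contribute $(1+o(1))/n$ to its squared norm. Its diagonal contributes at most $n\beta^4/m^2=o(1/n)$, and its other entries vanish.

The entries of $\mathbb E\mathbf{uv}^\top$ are at most $\alpha\beta/(\ell m^2)=o(\beta^2/m^2)$. This proves the first relation in (6).

**The correlation with $G$.** Given $S$, the vector $\mathbf v$ depends only on the entries of $G$ joining $S$ to other groups. Hence $\mathbf u^\top G\mathbf u$ and $\mathbf v^\top G\mathbf v$ have mean zero. The expected maximum $\mu_m$ of $m$ independent standard normals satisfies $\mu_m\sim\sqrt{2\ln m}\sim\sqrt L$. Therefore
$$\mathbb E\langle G,V_0\rangle=2\alpha\beta\,k(\ell-1)\sqrt{k/2}\,\mu_m\sim\sqrt{2L}\,n^{1/4}.$$

**The variance.** We use Nelson's hypercontractive inequality [12] in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors whose cross-covariance is $c$ times the identity, $0\le c\le1$, then every Borel set $\mathcal B$ satisfies
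$$\mathbb P(\xi\in\mathcal B,\ \xi'\in\mathcal B)\le\mathbb P(\xi\in\mathcal B)^{2/(1+c)}\le\mathbb P(\xi\in\mathcal B)^{2-2c}.$$

Fix $q\in\{1,2\}$ indices in distinct blocks, and an event $\mathcal E$ for $S$ on which these blocks lie outside the chosen group. Let $f(G)$ be the probability over $S$, conditional on $\mathcal E$, that all $q$ indices are picked. Then $\mathbb Ef=m^{-q}$. For two sets $S,S'$ in $\mathcal E$, the restrictions of $\xi^S$ and $\xi^{S'}$ to these blocks have $c=|S\cap S'|/k$. With $\tau:=2\ln m/k\sim L/k$, it follows that
$$\operatorname{Var}f\le m^{-2q}\big(\mathbb E\exp(q\tau|S\cap S'|)-1\big),\tag{7}$$
where $S,S'$ are independent and conditioned on $\mathcal E$.

The matrix $\mathbb E_S\mathbf{uu}^\top$ is deterministic. The $(i,j)$ entry of $\mathbb E_S\mathbf{uv}^\top$ vanishes unless $i,j$ lie in different groups. In that case it equals $\frac{\alpha\beta}{\ell m}f$, with $q=1$ and $\mathcal E=\{i\in S\}$. Here $|S\cap S'|$ has the law of $1+\mathrm{Bin}(k-1,1/m)$. Since $\tau\to0$ and $k/m\to0$, the bracket in (7) is $(1+o(1))\tau$. The variances of the entries of this matrix thus sum to at most
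$$(1+o(1))\,n^2\Big(\frac{\alpha\beta}{\ell m^2}\Big)^2\frac Lk=(1+o(1))Ln^{-3/2}.$$

For the $(i,j)$ entry of $\mathbb E_S\mathbf{vv}^\top$, let $\mathcal E$ say that the chosen group contains neither $i$ nor $j$. Now $S\cap S'$ is empty unless the two groups coincide. This has probability at most $1/(\ell-2)$, and then $|S\cap S'|$ has law $\mathrm{Bin}(k,1/m)$. The bracket in (7) is therefore $O(L/(\ell m))=O(Lk/n)$. The variances sum to
$$O(Lk/n)\,\|\mathbb E\mathbf{vv}^\top\|^2=O(Lk/n^2)=o(Ln^{-3/2}).$$
The triangle inequality in $L^2$, applied to the four terms of $(\mathbf u+\mathbf v)(\mathbf u+\mathbf v)^\top$, gives the last relation in (6). □

We can now determine the smoothed nonsymmetric cp-rank at all noise levels.

**Theorem 4.4** *As $n\to\infty$, uniformly in $\rho\ge0$,*
$$\sup_{\substack{A\in\mathbb R^{n\times n}\\ \|\Pi A\|\le\rho}}\mathbb E\,\overline{\mathrm{cpr}}(A+Z)=(1+o(1))\min\Big\{\frac{n^2}2,\ n^{3/2}\ln n+\rho\,n^{3/4}\sqrt{\ln n}\Big\}.$$

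*Proof* The upper bound follows from Theorem 3.1 and $\overline{\mathrm{cpr}}\le N$. For the lower bound, take $Q$ and $V$ from Proposition 4.3. For large $n$ we have $\omega^2<N$. Put $\rho':=\min\{\rho,N/\omega-\omega\}$ and $B:=\rho'\,\mathbb EV$. The matrices $A=B-\lambda Q$ satisfy $\|\Pi A\|=\rho'\le\rho$. By Lemmas 4.1 and 4.2, the supremum is at least
$$(1-\sqrt{2\varepsilon})\min\{N,\ \omega^2+\rho\omega\}.$$
Here $\omega\sim w$ and $\varepsilon\to0$, and neither depends on $\rho$. □

**Remark 4.5** The worst-case order $n^2$ thus survives unit noise precisely when $\rho$ is at least of order $n^{5/4}/\sqrt{\ln n}$. The matrices $A$ used in the proof may have large norm; only their projections are bounded.

## 5 The Case of Pure Noise

For $\rho=0$, Theorem 4.4 takes a supremum over all $A$ with $-\bar A\in\mathcal{COP}_n$, and gives no lower bound at $A=O$ itself. There we must estimate the curvature that Lemma 4.1 allowed us to avoid. In this section, $Y:=\Pi G$, $C:=Y-G\in\mathcal{COP}_n$, and $D$ is the derivative of $\Pi$ at $G$. By permutation symmetry,
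$$\mathbb EY=aI_n+b\,\mathbf{ee}^\top\quad\text{with }b\ge0.$$

**Lemma 5.1** *We have $a>0$ for large $n$, $na^2\sim w^2/2$, and $\mathbb E\operatorname{tr}D\sim w^2$. With high probability,*
$$\|Y\|^2=(1+o(1))w^2,\qquad\operatorname{tr}Y=(1+o(1))na,\qquad\operatorname{tr}D\ge0.98\,w^2.$$

*Proof* We have $\langle G,Y\rangle=\|Y\|^2$. Apply Lemma 4.2 with $\mathcal K=\mathcal{CP}_n$, $\rho=0$ and $V$ from Proposition 4.3. Together with Lemma 2.2, this gives $\mathbb E\operatorname{tr}D=\mathbb E\|Y\|^2\sim w^2$.

The coordinates of $\mathbb EY$ in (4) are $y_1=a+nb\ge0$ and $y_2=a\sqrt{n-1}$, and $y_1^2+y_2^2\le(1+o(1))w^2$. Taking expectations in (5) and using Cauchy–Schwarz, we get
$$(1-o(1))w^4\le2L\big(ny_1^2+n\sqrt{n-1}\,y_1y_2\big).$$
Hence $y_1y_2\ge(\frac12-o(1))w^2$, which forces $y_1\sim y_2\sim w/\sqrt2$. This gives the claims on $a$, as well as $\mathbb E\operatorname{tr}Y\sim na$.

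The claims on $\|Y\|$ and $\operatorname{tr}Y$ follow by concentration, since these functions have Lipschitz constants $1$ and $\sqrt n$. Finally, Lemma 2.1(b) with $t=-0.01$ shows that
$$|\ln0.99|\operatorname{tr}D\ge0.00995\,\|Y\|^2-n$$
with probability at least $1-\exp(-n)$. □

Call a positive semidefinite matrix *$(m,\kappa)$-stiff* if, after discarding at most $m$ eigenvalues, the remaining ones are positive and their reciprocals sum to at most $\kappa$.

**Lemma 5.2** *For almost every $G$, the following holds for all $m,\kappa\geq0$. If every positive semidefinite principal submatrix of $C$ is $(m,\kappa)$-stiff, then*
$$\operatorname{tr}D\le m\,\mathrm{cpr}(Y)+\kappa\operatorname{tr}Y.$$

*Proof* The cone $\mathcal{CP}_n$ and the maps $\Pi$ and $\mathrm{cpr}$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ near every point outside a null set [15, Chapters 6 and 7]. Near almost every $G$, we may therefore write $Y=\sum_{j=1}^r\mathbf f_j\mathbf f_j^\top$, where $r=\mathrm{cpr}(Y)$ is constant and the $\mathbf f_j\ge0$ are $C^1$ functions of $G$ with constant supports $J_j$.

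By (2), each $\mathbf f_j$ is a zero of $C$. The optimality conditions on its support give
$$(C\mathbf f_j)_{J_j}=\mathbf 0,\qquad C_{J_j}\text{ positive semidefinite}.$$
Differentiate in a direction $H\in\mathcal S_n$, and let $\mathbf h_j$ be the derivative of $\mathbf f_j$. Then
$$DH=\sum_j(\mathbf f_j\mathbf h_j^\top+\mathbf h_j\mathbf f_j^\top),\qquad\big((DH-H)\mathbf f_j+C\mathbf h_j\big)_{J_j}=\mathbf 0.$$
Multiplying the second relation by $\mathbf h_j$ and summing yields $\langle H,DH\rangle=\|DH\|^2+2\sum_j\mathbf h_j^\top C\mathbf h_j$. Since also $\langle H,DH\rangle=2\sum_j\mathbf h_j^\top H\mathbf f_j$, we obtain
$$\langle H,DH\rangle\le\sum_j\big(4\mathbf h_j^\top H\mathbf f_j-2\mathbf h_j^\top C\mathbf h_j\big).\tag{8}$$

Choose an orthonormal eigenbasis of each $C_{J_j}$, padded with zeros. Let $\mathcal T$ be the span of all matrices $\mathbf f_j\mathbf z^\top+\mathbf z\mathbf f_j^\top$, where $\mathbf z$ belongs to a discarded eigenvalue of $C_{J_j}$. Then $\dim\mathcal T\le rm$, so $\mathcal T$ contributes at most $rm$ to $\operatorname{tr}D$. For $H\perp\mathcal T$, maximizing (8) over the $\mathbf h_j$ gives
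$$\langle H,DH\rangle\le\sum_j\ \sum_{\mathbf z\text{ retained}}\frac{2(\mathbf z^\top H\mathbf f_j)^2}{\lambda_{\mathbf z}},$$
where $\lambda_{\mathbf z}$ is the eigenvalue of $\mathbf z$. A retained $\mathbf z$ is orthogonal to $\mathbf f_j$. Hence the sum of $2(\mathbf z^\top H\mathbf f_j)^2$ over an orthonormal basis of $\mathcal T^\perp$ is at most $\|\mathbf f_j\|^2$. So $\mathcal T^\perp$ contributes at most $\kappa\operatorname{tr}Y$. □

**Lemma 5.3** *With high probability, every positive semidefinite principal submatrix of $C$ is $(m,\frac65a)$-stiff, where $m=O(n^{2/7}L^{7/4})$.*

*Proof* Write $C=aI_n+b\,\mathbf{ee}^\top-W$, where $W:=G-Y+\mathbb EY$ is 1-Lipschitz in $G$. For $|J|=s$, let $\nu_s$ be the semicircle law on $[-r_s,r_s]$, where $r_s:=\sqrt{2s}$. Define $\gamma_0>\dots>\gamma_s$ in this interval by $\nu_s([\gamma_i,r_s])=i/s$. Ordering eigenvalues decreasingly, put
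$$\Phi_J:=\Big(\sum_{i=1}^s(\lambda_i(W_J)-\gamma_i)^2\Big)^{1/2}.$$
By the Hoffman–Wielandt inequality, $\Phi_J$ is 1-Lipschitz in $G$.

**A uniform bound on $\Phi_J$.** Dallaporta [7, Corollary 4] proved that the expected squared 2-Wasserstein distance between the spectral measure of $\sqrt{2/s}\,G_J$ and the semicircle law on $[-2,2]$ is $O(s^{-2}\ln s)$ for $s\geq2$. As $\sum_i(\gamma_{i-1}-\gamma_i)^2\le8s$, this implies
$$\mathbb E\sum_i(\lambda_i(G_J)-\gamma_i)^2=O(s).$$
The Poincaré inequality gives $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\operatorname{tr}D^2\le(1+o(1))w^2$ and $\operatorname{Var}Y_{ii}\le1$. All off-diagonal entries of $Y$ have the same variance. So for $s\le a^2$,
$$\mathbb E\|(Y-\mathbb EY)_J\|^2\le s+O(s^2w^2/n^2)=O(a^2L^2).$$
Thus $\mathbb E\Phi_J=O(aL)$. There are at most $(n+1)^{a^2}$ such sets $J$, and $\mathbb P(\Phi_J>\mathbb E\Phi_J+2a\sqrt L)\le n^{-2a^2}$. With high probability, therefore, $\Phi_J=O(aL)$ for all $|J|\le a^2$ simultaneously. We work on this event.

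Put $\eta:=n^{-1/7}L^{1/2}$ and $a':=(1+2\eta)a$. Call $i$ *displaced* if $|\lambda_i(W_J)-\gamma_i|>\eta a$. The number of displaced indices is $O(L^2/\eta^2)=O(n^{2/7}L)$. This is of smaller order than $a^2\eta^{3/2}$, which has order $n^{2/7}L^{7/4}$. We will use that $\nu_s([(1-y)r_s,r_s])$ is $O(y^{3/2})$ for all $y>0$, and of exact order $y^{3/2}$ for $y\le1$.

**If $C_J$ is positive semidefinite, then $r_s\le a'$.** Suppose first that $s\le a^2$ and $r_s>a'$. Then $s>a^2/2$ and $(1+\eta)a<(1-\eta/2)r_s$. So at least a constant times $a^2\eta^{3/2}$ indices satisfy $\gamma_i>(1+\eta)a$. Two of them are not displaced, and hence $aI_s-W_J$ has two negative eigenvalues. Adding the rank-one matrix $b\,\mathbf{ee}^\top$ cannot remove both, a contradiction. This excludes $s=\lfloor a^2\rfloor$, and hence, by passing to subsets, every larger $s$.

**Stiffness.** Discard the $i$th smallest eigenvalue of $C_J$ if $i$ is displaced or $a'-\gamma_i<30\eta a$. The second condition implies $\gamma_i>r_s-30\eta a$, so it holds for at most
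$$O\big(s(\eta a/r_s)^{3/2}\big)=O\big(s^{1/4}(\eta a)^{3/2}\big)=O(a^2\eta^{3/2})$$
indices. For a retained $i$, the $i$th smallest eigenvalue is at least
$$a-\lambda_i(W_J)\ge a'-\gamma_i-3\eta a\ge\tfrac9{10}(a'-\gamma_i)\ge\tfrac9{10}(r_s-\gamma_i)>0.$$
The reciprocals therefore sum to at most
$$\frac{10}9\sum_{i=1}^s\frac1{r_s-\gamma_i}\le\frac{10}9\,s\int\frac{d\nu_s(y)}{r_s-y}=\frac{10}9\cdot\frac{2s}{r_s}=\frac{10}9r_s\le\frac65a.\qquad\square$$

**Theorem 5.4** *With probability tending to one,*
$$\frac{n^{17/14}}{\ln n}\le\overline{\mathrm{cpr}}(Z)\le n^{3/2}\big(5+\sqrt{\ln n}\big)^2.$$

*Proof* The upper bound is Theorem 3.1. By Lemmas 5.1–5.3, with high probability,
$$0.98\,w^2\le\operatorname{tr}D\le m\,\mathrm{cpr}(Y)+\big(\tfrac35+o(1)\big)w^2.$$
Hence $\mathrm{cpr}(Y)\ge w^2/(3m)$, which is at least a constant times $n^{17/14}L^{-3/4}$. □

The distances $\delta_r(Z)$ level off much earlier than they stabilize. Write $\delta_0(Z):=\|Z\|$ and $\delta_\infty(Z):=\|Z-Y\|$.

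**Corollary 5.5** *With high probability, $\delta_r(Z)>\delta_\infty(Z)$ for all $r<n^{17/14}/\ln n$, although*
$$\frac{\delta_r(Z)^2-\delta_\infty(Z)^2}{\delta_0(Z)^2-\delta_\infty(Z)^2}\le\frac nr\quad\text{for all }r\ge1.$$

*Proof* The first claim restates the lower bound in Theorem 5.4. For the second, we use Maurey's sampling argument. Write $Y$ as a convex combination of matrices $(\operatorname{tr}Y)\mathbf{xx}^\top$ with nonnegative unit vectors $\mathbf x$, and average $r$ independent samples. The average has cp-rank at most $r$, mean $Y$, and total variance at most $(\operatorname{tr}Y)^2/r$. So the numerator is at most $(\operatorname{tr}Y)^2/r$. The denominator equals $\|Y\|^2$, and Lemma 5.1 gives $(\operatorname{tr}Y)^2=(\frac12+o(1))n\|Y\|^2$ with high probability. □

**Remark 5.6** We have not closed the gap between the exponents $17/14$ and $3/2$ in Theorem 5.4. By the proof above, the bound $m=n^{o(1)}$ in Lemma 5.2 would suffice, and it would be needed only for the supports occurring in the factorization chosen there.
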